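# Minimax designs for estimating a smooth change point

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask where $n$ design points should be placed in order to locate the change point $\theta$ of the regression function $(x-\theta)_+^q$. At a constant noise level, i.i.d. and equidistant designs are known to behave alike. This fails for $q<1/2$ if the noise level satisfies $\sigma_n=o(n^{-q})$. The rate is then $n^{1-q}/\sigma_n$, and we find the exact asymptotic minimax risk over all designs, over i.i.d. designs and over fixed designs. It is given by the Hurwitz zeta function, a positive stable law and the Riemann zeta function, respectively. Least squares on a randomly shifted grid is optimal at all confidence levels, even for unknown $q$, and every optimal design has to be both random and locally equidistant. For known $q\in(1/2,1)$, in contrast, i.i.d. Beta designs are minimax. For constant noise and small $q$, both classical designs are beaten by a design with replications.

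**Keywords** Regression · Change points · Optimal design · Minimax risk · Stable distribution · Polarization

## 1 Introduction

Regression functions that leave a baseline continuously at an unknown point serve as models for threshold doses and gradual changes. The estimation of this point goes back to Hinkley (1971) and Feder (1975). For changes of power type see Hušková (1999, 2001), Prakasa Rao (2004), Döring and Jensen (2015) and the survey of Dachian et al. (2018). A nonparametric treatment is given by Hušková et al. (2026). In these papers the design is prescribed. Here we regard it as a part of the statistical procedure and ask which design is best.

Let $0<a<b<1$ and $\ell:=b-a$. For an unknown $\theta\in[a,b]$ we observe

$$Y_i=f_{\theta,q}(X_i)+\sigma_n\epsilon_i,\quad 1\le i\le n,\qquad f_{\theta,q}(x):=(x-\theta)_+^q .$$

Here $x_+^r:=x^r\mathbb 1_{(0,\infty)}(x)$ for every real $r$, the sequence $\sigma_n>0$ is bounded, and the $\epsilon_i$ are i.i.d. standard normal. A *design* is the distribution of a random vector $(X_1,\dots,X_n)\in[0,1]^n$ that is independent of the errors. Thus adaptive sampling, as in Lan et al. (2009), is excluded. We write $\mathscr D_{\rm all}$ for the class of all designs, $\mathscr D_{\rm iid}$ for those with i.i.d. points, whose common law may depend on $n$, and $\mathscr D_{\rm fix}$ for the deterministic ones. For such a class and $r>0$ we define

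$$R_n(\mathscr D,r):=\inf_{\text{design in }\mathscr D}\ \inf_T\ \sup_{\theta\in[a,b]}P_\theta(|T-\theta|\ge r),$$

where the estimators $T$ may be randomized and may use $q$ and $\sigma_n$. Hence $1-R_n$ is the best level of a confidence interval of length $2r$.

Let $Q\subset(0,\infty)$ be a compact interval containing $q$. The least squares estimator $(\hat\theta_n,\hat q_n)$ minimizes

$$S_n(\theta,p):=\sum_{i=1}^n(Y_i-f_{\theta,p}(X_i))^2$$

over $[0,1]\times Q$. Throughout we put $s:=2-2q$ and $f_\theta:=f_{\theta,q}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb R^n$, and a function is identified with the vector of its values at the design points.

For constant noise and i.i.d. designs, Döring and Jensen (2015) proved that $\hat\theta_n$ is asymptotically normal if $q\ge1/2$. For $q<1/2$ they obtained the rate $n^{1/(2q+1)}$, with the maximizer of a Gaussian process as the limit. They noted that the equidistant design of Hušková (1999, 2001) gives the same rates and the same type of limit. This type also appears for a cusp observed continuously in small white noise, see Chernoyarov et al. (2018). One might therefore expect that only the density of the design points matters.

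We show that for $q<1/2$ their fine structure matters as well. If $\sigma_nn^q\to0$, the information about $\theta$ comes from the few points next to it. We determine the limit of $R_n$ in this case for each of the three classes, and neither $\mathscr D_{\rm iid}$ nor $\mathscr D_{\rm fix}$ attains the optimum. The case arises whenever few sites are measured repeatedly. If $M$ observations of constant variance are divided equally among $n$ sites, the site means follow our model, and the condition reads $n=o(M^{1/(2q+1)})$. The simulations of Döring and Jensen (2015) also belong to this regime.

Design questions have been considered in neighboring models. For jumps, Atherton et al. (2009) derive Bayesian designs, and Brunel (2018) gives minimax rates under deterministic and random designs. Lin et al. (2019) optimize a Hellinger information bound in nonregular models. Waite and Woods (2022) show in other settings that randomizing a design can reduce the maximal risk. We know of no earlier exact minimax constant over all designs for a smooth change point. Our lower bound rests on an inequality for potentials on the circle, which strengthens the polarization inequality conjectured by Ambrus et al. (2013) and proved by Hardin et al. (2013); see Farkas et al. (2018) for kernels that are not even.

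Section 2 gives the limit distribution of $\hat\theta_n$ for small noise, and Sect. 3 prepares the lower bounds. The minimax designs are found in Sect. 4. Section 5 treats small exponents at constant noise. Numerical values and open questions follow in Sects. 6 and 7. The lemmas are proved in the appendix.

## 2 Convergence in distribution

In this section the errors need only be i.i.d. with mean 0 and variance 1. We assume that

$$0<q<1/2\quad\text{and}\quad\lambda_n:=\sigma_nn^q\to0. \tag{1}$$

To obtain uniform statements, we let the true change point $\theta_n$ converge to some $\theta_*\in(0,1)$. The numbers $n(X_i-\theta_n)$ are labeled as $\dots\le z_{-2}\le z_{-1}\le0<z_1\le z_2\le\dots$, and $e_k$ is the error belonging to $z_k$. We use two conditions on the design.

**(A1)** The empirical distribution function of the $X_i$ converges uniformly in probability to a continuous $F$ with $F(\theta_*)<1$.

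**(A2)** There are $1\le A_n=O_P(1)$ such that $|z_k|\ge|k|/A_n$ whenever $z_k$ exists, and such that $z_k$ exists and satisfies $|z_k|\le A_n|k|$ for $1\le|k|\le n/A_n$.

The first lemma linearizes the estimator. It also applies to a sample of $n-1$ observations. Let

$$W_n:=\sum_{k\ge1}e_kz_k^{q-1},\qquad I_n:=\sum_{k\ge1}z_k^{-s}.$$

**Lemma 1** *Assume* (1), (A1) *and* (A2).

(i) *If $(\tilde\theta,\tilde q)\in[0,1]\times Q$ satisfies $S_n(\tilde\theta,\tilde q)\le S_n(\theta_n,q)+O_P(\sigma_n^2)$, then $n(\tilde\theta-\theta_n)=O_P(\lambda_n)$ and $\tilde q-q=O_P(\sigma_n/\sqrt n)$.*

(ii) *We have $q\,n^{1-q}(\hat\theta_n-\theta_n)/\sigma_n=-W_n/I_n+o_P(1)$.*

Let $\tau_1<\tau_2<\dots$ be the points of a standard Poisson process on $(0,\infty)$, independent of the errors. Since $s>1$, the series $\Lambda:=\sum_k\tau_k^{-s}$ converges. It is positive stable, see LePage et al. (1981), with

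$$E e^{-r\Lambda}=\exp\Big(-\int_0^\infty(1-e^{-rv^{-s}})\,dv\Big)=\exp\big(-\Gamma(1-1/s)\,r^{1/s}\big). \tag{2}$$

**Theorem 1** *Assume* (1). *Let the $X_i$ be i.i.d. with a bounded density $d_X$ that is continuous and positive at $\theta_*$. Then*

$$\frac{q\,(n\,d_X(\theta_*))^{1-q}}{\sigma_n}\,(\hat\theta_n-\theta_n)\rightsquigarrow-\frac1\Lambda\sum_{k\ge1}\epsilon_k\tau_k^{q-1}.$$

*For normal errors the limit has the law of $N/\sqrt\Lambda$, where $N$ is standard normal and independent of $\Lambda$.*

*Proof* Condition (A1) is the Glivenko–Cantelli theorem. The variables $F(X_i)-F(\theta_n)$ modulo 1 are i.i.d. uniform, so their order statistics are distributed as $(\tau_k/\tau_{n+1})_{k\le n}$. Almost surely $\tau_k/k$ is bounded away from 0 and $\infty$. Moreover $F$ is Lipschitz, and so is $F^{-1}$ near $F(\theta_*)$. This gives (A2) for $k>0$, and the case $k<0$ is symmetric.

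The same representation yields $(z_k)_{1\le k\le m}\rightsquigarrow(\tau_k/d_X(\theta_*))_{k\le m}$ for each $m$. The remainder $\sum_{k>m}z_k^{-s}$ of $I_n$ is at most $A_n^s\sum_{k>m}k^{-s}$, and it equals the conditional variance of the remainder of $W_n$. Hence $(W_n,I_n)$ converges in distribution to the corresponding pair of series. Now apply Lemma 1(ii). □

## 3 Lower bounds

From now on the errors are normal. For $c>0$ let

$$\varphi_c(y):=2\Phi(-c\sqrt y)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{c^2y}{2\sin^2\omega}\Big)\,d\omega,\qquad y\ge0, \tag{3}$$

where the second form is due to Craig (1991). Thus $\varphi_c$ is decreasing, $\varphi_c''>0$, and $\varphi_c(x)=\int_0^\infty(y-x)_+\varphi_c''(y)\,dy$.

In this section the design points are fixed. For every estimator $T$ the Neyman–Pearson lemma gives

$$P_\theta(T\le\theta-r)+P_{\theta-2r}(T\ge\theta-r)\ge2\Phi\Big(-\frac{\|f_\theta-f_{\theta-2r}\|}{2\sigma_n}\Big). \tag{4}$$

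We integrate this inequality over $\theta$, following Chazan et al. (1975). For $0<q<1/2$ put

$$h:=\frac\ell n,\qquad\rho_n:=\frac{\sigma_nh^{1-q}}q,\qquad J(\theta):=\sum_{i=1}^n\Big(\frac{X_i-\theta}h\Big)_+^{-s}.$$

Between design points the Fisher information equals $J(\theta)/\rho_n^2$. Under (1) we have $n\rho_n\to0$.

**Lemma 2** *Let $I\subset[a,b]$ be an open interval without design points. Then every estimator satisfies*

$$\int_IP_\theta(|T-\theta|\ge c\rho_n)\,d\theta\ge\int_I\varphi_c(J(\theta))\,d\theta-2c\rho_n .$$

It remains to minimize $\int_a^b\varphi_c(J)$ over all configurations of points. This is the purpose of the next lemma. Let $n\ge2$, and let $K:\mathbb R\setminus n\mathbb Z\to[0,\infty)$ be $n$-periodic and convex on $(0,n)$. For $x\in\mathbb R^n$ and $0<u<1$ we define

$$\Pi_x(t):=\sum_{i=1}^nK(x_i-t),\qquad Z(u):=\sum_{j=0}^{n-1}K(u+j).$$

Let $B_\delta(x)$ count those of the $n$ spacings of $x$ on the circle $\mathbb R/n\mathbb Z$ that differ from 1 by more than $\delta$. We need in particular the kernel $K_s(v):=\sum_{j\ge0}(v+jn)^{-s}$, $0<v<n$. For this kernel $Z(u)$ is the Hurwitz zeta function $\zeta(s,u)=\sum_{j\ge0}(u+j)^{-s}$.

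**Lemma 3** *For all $x\in\mathbb R^n$ and $y>0$,*

$$\frac1n\int_0^n(y-\Pi_x(t))_+\,dt\ge\int_0^1(y-Z(u))_+\,du .$$

*If $K=K_s$, $\zeta(s,1/2)\le y\le\zeta(s,1/4)$ and $0<\delta<1/2$, the two sides differ by at least $c_0B_\delta(x)/n$, where $c_0>0$ depends only on $s$ and $\delta$.*

Letting $y$ decrease to $\inf Z$ gives the polarization inequality $\inf\Pi_x\le\inf Z$. For randomized designs we need the comparison at all levels $y$.

Given the design points, put $x_i:=(X_i-a)/h$ if $a<X_i<b$, and $x_i:=n$ otherwise. With $K=K_s$ we then have

$$J(a+ht)\le\Pi_x(t)\quad\text{for almost all }t\in(0,n). \tag{5}$$

Let $U$ be uniformly distributed on $(0,1)$. Integrating Lemma 3 against $\varphi_c''$ yields

$$\frac1\ell\int_a^b\varphi_c(J(\theta))\,d\theta\ge E\varphi_c(\zeta(s,U))+c_1\frac{B_\delta(x)}n, \tag{6}$$

where $c_1>0$ depends only on $s$, $\delta$ and $c$.

## 4 Minimax designs

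Our main result is the following.

**Theorem 2** *Assume* (1). *Then for every $c>0$*

$$\lim_{n\to\infty}R_n(\mathscr D,c\rho_n)=\begin{cases}E\varphi_c(\zeta(s,U))&\mathscr D=\mathscr D_{\rm all}\\ E\varphi_c(\Lambda)&\mathscr D=\mathscr D_{\rm iid}\\ \varphi_c(\zeta(s))&\mathscr D=\mathscr D_{\rm fix}.\end{cases}$$

*Proof* We begin with the lower bounds. The design points cut $(a,b)$ into at most $n+1$ intervals. Applying Lemma 2 conditionally on the design, we get

$$\sup_\theta P_\theta(|T-\theta|\ge c\rho_n)\ge\frac1\ell\,E\int_a^b\varphi_c(J(\theta))\,d\theta-\frac{2c(n+1)\rho_n}\ell . \tag{7}$$

The last term tends to 0, so (6) settles $\mathscr D_{\rm all}$.

For an i.i.d. design and $r>0$ we have $Ee^{-rJ(\theta)}=(1-g(\theta))^n$, where

$$g(\theta):=E\big(1-\exp(-r((X_1-\theta)/h)_+^{-s})\big).$$

By Fubini's theorem $\ell^{-1}\int_a^bg\le\Gamma(1-1/s)r^{1/s}/n$. Jensen's inequality and (2) give

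$$\frac1\ell\int_a^bEe^{-rJ(\theta)}\,d\theta\ge\Big(1-\frac{\Gamma(1-1/s)r^{1/s}}n\Big)_+^n\to Ee^{-r\Lambda}.$$

The bound for $\mathscr D_{\rm iid}$ follows from (3), (7) and Fatou's lemma.

For a fixed design let $y>\zeta(s)$. By (5) and Lemma 3, the set $\{\theta\in(a,b):J(\theta)<y\}$ has measure at least $\mu:=(\ell/y)E(y-\zeta(s,U))_+>0$. Since $J$ is monotone between design points, this set consists, up to finitely many points, of at most $n+1$ intervals as in Lemma 2. So the maximal risk is at least $\varphi_c(y)-2c(n+1)\rho_n/\mu$. Let $n\to\infty$ and then $y\downarrow\zeta(s)$.

For the upper bounds we choose a small margin $\eta>0$ with $[a',b']:=[a-\eta,b+\eta]\subset(0,1)$. Define $\ell'$, $h'$ and $\rho_n'$ for this interval. The ratio $\rho_n'/\rho_n$ does not depend on $n$ and tends to 1 as $\eta\to0$. Passing to subsequences, it suffices to find the limit law of $(T-\theta_n)/\rho_n'$ for convergent $\theta_n\in[a,b]$, and then to let $\eta\to0$.

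1\. $\mathscr D_{\rm iid}$: take the uniform distribution on $[a',b']$ and $T=\hat\theta_n$. By Theorem 1 the limit is $N/\sqrt\Lambda$.

2\. $\mathscr D_{\rm all}$: take the shifted grid $X_i=a'+(i-U)h'$ and $T=\hat\theta_n$. Then $z_k=\ell'(k-1+U_n)$ and $z_{-k}=-\ell'(k-U_n)$ for $k\ge1$, where $U_n$ is uniform on $(0,1)$ whatever $\theta_n$ is. Hence (A1) and (A2) hold, and $I_n=\ell'^{-s}\zeta(s,U_n)+o(1)$. Given the design, $W_n/I_n$ has the law $N(0,1/I_n)$. By Lemma 1(ii) the limit is $N/\sqrt{\zeta(s,U)}$, with $N$ and $U$ independent.

3\. $\mathscr D_{\rm fix}$: take $X_i=a'+ih'$. Here (A2) can fail, because $\theta_n$ may be close to a design point. We therefore draw an independent $V$, uniform on $(0,\eta)$. If a design point lies within $Vh'$ of $\hat\theta_n$, we discard it and let $T$ be the least squares estimator of the remaining sample. Otherwise $T=\hat\theta_n$.

We may assume that the signed distance from $\theta_n$ to the nearest design point, divided by $h'$, converges to some $z$. The sample without this point satisfies (A1) and (A2). Removing the point lowers $S_n(\theta_n,q)$ by $O_P(\sigma_n^2)$ and does not raise $S_n(\hat\theta_n,\hat q_n)$. So Lemma 1(i) for the reduced sample gives $n(\hat\theta_n-\theta_n)\to0$ in probability.

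Now condition on $V\ne|z|$. With probability tending to one, the nearest point is discarded if $|z|<V$, and nothing is discarded if $|z|>V$. In the second case $z\neq0$, and the full sample satisfies (A2). In both cases Lemma 1(ii) gives a centered normal limit with variance at most $1/\zeta(s,1+\eta)$. □

For a given margin, the three procedures in this proof use none of $q$, $\sigma_n$ and $c$. So the unknown exponent costs nothing, and one design serves all confidence levels. We show next that the grid structure is also necessary.

**Theorem 3** *Assume* (1) *and let $c>0$.*

(i) *The first limit in Theorem 2 is strictly smaller than the other two.*

(ii) *Suppose that a sequence of designs and estimators satisfies $\sup_\theta P_\theta(|T_n-\theta|\ge c\rho_n)\to E\varphi_c(\zeta(s,U))$. Then for every $\delta>0$*

$$\frac1n\,\#\{i<n:|X_{(i+1)}-X_{(i)}-h|>\delta h\}\to0\quad\text{in probability}.$$

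*Proof* We may take $\delta<1/2$. For fixed designs, (i) holds because $\zeta(s,U)>\zeta(s)$. For i.i.d. designs, take expectations in (6) under the uniform distribution on $[a,b]$. The proof of Theorem 1 shows that $J(\theta)\rightsquigarrow\Lambda$ for $a<\theta<b$, so the left side tends to $E\varphi_c(\Lambda)$. On the right side $EB_\delta(x)/n\to P(|\tau_1-1|>\delta)>0$.

In (ii), the inequalities (6) and (7) force $EB_\delta(x)/n\to0$. If $m\ge1$ design points lie outside $(a,b)$, then $x$ has at least $m-1$ spacings equal to zero. The count in (ii) is therefore at most $2B_\delta(x)+1$. □

The order $n^{-q}$ in (1) is the true threshold. For $q<1/2$ and every design, scaling gives $\int_{\mathbb R}\|f_\theta-f_{\theta-2r}\|^2d\theta=Cnr^{2q+1}$ with $C=C(q)<\infty$. For $r=c\rho_n$ this is of order $\sigma_n^2\lambda_n^{2q-1}$. If $\lambda_n\to\infty$, then (4) and Jensen's inequality show that $R_n(\mathscr D_{\rm all},c\rho_n)\to1$.

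We turn to $1/2<q<1$, where $0<s<1$. Let $\dot f_\theta(x):=-q(x-\theta)_+^{q-1}$ and

$$I^*:=\frac{q^2\pi s}{\ell^s\sin(\pi s)},\qquad d^*(x):=s\ell^{-s}(b-x)^{s-1},\qquad g^*(\theta):=s\ell^{-s}(\theta-a)^{s-1}.$$

Both $d^*$ and $g^*$ are probability densities on $(a,b)$. The identity $\int_0^1v^{s-1}(1-v)^{-s}dv=\pi/\sin(\pi s)$ gives

$$\int_a^b\dot f_\theta(x)^2d^*(x)\,dx=I^*\quad(a\le\theta<b),\qquad\int_a^b\dot f_\theta(x)^2g^*(\theta)\,d\theta\le I^*\quad(x\in\mathbb R). \tag{8}$$

So $d^*$ makes the information constant, and $g^*$ will be the least favorable prior. Let $d'$ and $I'$ be the versions of $d^*$ and $I^*$ for the interval $[a',b']$.

**Lemma 4** *Let $1/2<q<1$, let the $X_i$ be i.i.d. with density $d'$, and let $\tilde\theta_n$ minimize $S_n(\cdot,q)$ over $[a-\eta/2,b+\eta/2]$. Then $\sqrt{nI'}(\tilde\theta_n-\theta_n)/\sigma_n\rightsquigarrow N(0,1)$ for every convergent sequence of true values $\theta_n\in[a,b]$.*

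**Theorem 4** *Let $1/2<q<1$ and $c>0$. For $\mathscr D=\mathscr D_{\rm all}$ and for $\mathscr D=\mathscr D_{\rm iid}$,*

$$\lim_{n\to\infty}R_n\big(\mathscr D,\,c\sigma_n/\sqrt{nI^*}\big)=2\Phi(-c).$$

*Proof* The upper bound follows from Lemma 4 as $\eta\to0$. For the lower bound we condition on the design and put $r:=c\sigma_n/\sqrt{nI^*}$. Let $H(\theta):=\|f_\theta-f_{\theta-2r}\|^2/(4r^2nI^*)$ for $\theta>a+2r$, and $H(\theta):=0$ otherwise. By the Cauchy–Schwarz inequality,

$$\|f_\theta-f_{\theta-2r}\|^2\le2r\int_{\theta-2r}^\theta\|\dot f_t\|^2\,dt .$$

Since $g^*$ is decreasing, (8) implies $\int_a^bg^*H\le1$. We multiply (4) by $g^*(\theta)$, use $g^*(\theta)\le g^*(\theta-2r)$ and integrate over $(a+2r,b)$. With Jensen's inequality this gives

$$\int_a^bg^*(\theta)P_\theta(|T-\theta|\ge r)\,d\theta\ge\int_a^bg^*\varphi_c(H)-(2r/\ell)^s\ge\varphi_c(1)-(2r/\ell)^s .$$

As $r\to0$, the assertion follows. □

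The density $d^*$ is a rescaled Beta$(1,2-2q)$ density. It tends to the uniform density as $q\downarrow1/2$ and concentrates at $b$ as $q\uparrow1$.

## 5 Constant noise

Let $\sigma_n=\sigma$ and $\delta_n:=(\sigma^2\ell/n)^{1/(2q+1)}$, which is the scale found by Döring and Jensen (2015) for $q<1/2$. We call a sequence of designs *classical* in two cases: it is i.i.d. with a fixed bounded density that is continuous on $(a,b)$, or it is an equidistant grid, shifted or not, on a fixed interval containing $[a,b]$.

Let $(\Xi_i)_{i\in\mathbb Z}$ be a two-sided random walk with $\Xi_0=0$ and independent $N(-1/2,1)$ steps in both directions. Put $p_0:=P(\max_{i\ne0}\Xi_i<0)$.

**Lemma 5** *There are $\kappa>0$ and $q_1>0$ such that for $0<q<q_1$, all classical designs and all estimators,*

$$\limsup_{n\to\infty}\ \inf_\theta P_\theta(|T_n-\theta|<\delta_n/2)\le p_0-2\kappa .$$

**Theorem 5** *For all sufficiently small $q>0$, all classical designs and all estimators,*

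$$\liminf_{n\to\infty}\ \sup_\theta P_\theta(|T_n-\theta|\ge\delta_n/2)\ge\limsup_{n\to\infty}R_n(\mathscr D_{\rm all},\delta_n/2)+\kappa .$$

*Proof* We use the sites $t_j:=a+(j-U)\delta_n$ for $0\le j\le m:=\lceil\ell/\delta_n\rceil+1$. Each site is observed $\lfloor n/(m+1)\rfloor\sim\sigma^2\delta_n^{-2q}$ times, and any remaining observations are ignored. Let $\bar Y_j$ be the mean at $t_j$ divided by $\delta_n^q$. Given $U$, its variance is $v_n\to1$. Let $\hat\jmath$ maximize $C_j:=\sum_{i\ge j}(\bar Y_i-1/2)$, and put $T:=t_{\hat\jmath}-\delta_n/2$.

Let $t_k$ be the first site to the right of $\theta$. Then $U':=(t_k-\theta)/\delta_n$ is uniform on $(0,1)$, and $|T-\theta|<\delta_n/2$ almost surely on $\{\hat\jmath=k\}$. Given $U$, the mean of $\bar Y_j$ is $0$ for $j<k$, is $U'^q$ for $j=k$, and is at least 1 for $j>k$. Hence

$$C_{k+i}-C_k\le\Xi_i^{(n)}+1-U'^q,$$

where $\Xi^{(n)}$ is a two-sided walk with $N(-1/2,v_n)$ steps, independent of $U'$. Since the drift is negative, $\max_{i\ne0}\Xi^{(n)}_i\rightsquigarrow\max_{i\ne0}\Xi_i$. Therefore

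$$\liminf_{n\to\infty}\ \inf_\theta P_\theta(|T-\theta|<\delta_n/2)\ge P\Big(\max_{i\ne0}\Xi_i<U'^q-1\Big).$$

The right side tends to $p_0$ as $q\to0$, so it exceeds $p_0-\kappa$ for small $q$. Lemma 5 completes the proof. □

## 6 Numerical results

The limits in Theorem 2 are the tail probabilities of three centered laws. Their variances are

$$v_{\rm all}=\int_0^1\frac{du}{\zeta(s,u)},\qquad v_{\rm iid}=\frac{\Gamma(1+s)}{\Gamma(1-1/s)^s},\qquad v_{\rm fix}=\frac1{\zeta(s)},$$

where the second formula follows by integrating (2) over $r$. Table 1 lists them for the two exponents below $1/2$ simulated by Döring and Jensen (2015).

**Table 1** Variances of the optimal limit laws

| $q$ | $v_{\rm all}$ | $v_{\rm iid}$ | $v_{\rm fix}$ |
|---|---|---|---|
| 0.25 | 0.20 | 0.30 | 0.38 |
| 0.40 | 0.12 | 0.14 | 0.18 |

To match the variance of the shifted grid at $q=0.25$, an i.i.d. design needs about 1.3 times as many points, and a fixed design about 1.5 times as many. For the exponents in Table 1 neither of these two classes dominates the other. Since $v_{\rm iid}<v_{\rm fix}$, i.i.d. designs are better for some $c$. Since $P(\Lambda<\zeta(s)/2)>0$, fixed designs are better for large $c$.

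The simulations of Döring and Jensen (2015) use $n=1000$ and $\sigma=10^{-3}$. This gives $\lambda_n\approx0.006$ for $q=0.25$ and $\lambda_n\approx0.016$ for $q=0.4$. For $q=0.25$ the scale $(\sigma^2/n)^{2/3}=10^{-6}$ of the constant noise theory is a thousandth of the mean spacing, whereas Theorem 1 suggests a standard deviation of about $1.2\cdot10^{-5}$. The departure from normality reported there is thus to be expected from the mixture $N/\sqrt\Lambda$, and it says little about the maximizer of the Gaussian process.

## 7 Conclusions

The exponent $1/2$ separates two answers to the design problem. For $1/2<q<1$ it suffices to choose the right density and to sample from it independently. For $q<1/2$ and $\sigma_n=o(n^{-q})$, an optimal design must be random by Theorem 3(i) and locally equidistant by Theorem 3(ii).

Several cases are not settled here. We do not know the optimal design for $q<1/2$ when $\sigma_nn^q$ stays away from zero. Theorem 5 shows only that at constant noise and for small $q$ it need not be classical. The boundary case $q=1/2$ is not treated, and Theorem 4, unlike Theorem 2, uses a known exponent.

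## Appendix

*Proof of Lemma 1* Fix $\gamma\in(1/2,1-q)$. Given the design, the $e_k$ are i.i.d. By the law of the iterated logarithm,

$$\sup_{k\ge1}k^{-\gamma}|e_{\pm1}+\dots+e_{\pm k}|=O_P(1).$$

By Kolmogorov's inequality, the largest absolute partial sum of the errors, taken in the order of the design points and divided by $\sqrt n$, is also $O_P(1)$. It suffices to argue on events where these variables and $A_n$ are bounded by a constant $A$. The positive constants $c$ and $C$ below may depend on $A$. Summation by parts gives

$$|\langle\epsilon,g\rangle|\le C\sqrt n\,\mathrm{TV}(g)\quad\text{if }g(0)=0, \tag{9}$$

where TV denotes the total variation on $[0,1]$.

1\. *Consistency.* The functions $f_{\theta,p}$ are monotone with values in $[0,1]$. By (9) and (A1), $n^{-1}(S_n(\theta,p)-S_n(\theta_n,q))$ converges uniformly in probability to the continuous function $\int(f_{\theta,p}-f_{\theta_*,q})^2dF$. If this integral vanishes, then $(x-\theta)^p=(x-\theta_*)^q$ for uncountably many $x>\max\{\theta,\theta_*\}$. By analyticity $(\theta,p)=(\theta_*,q)$. So $(\tilde\theta,\tilde q)\to(\theta_*,q)$ in probability.

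2\. *Bounds for a shift.* Let

$$u_t(z):=(z-t)_+^q-z_+^q,\qquad V(t):=\sum_ku_t(z_k)^2,\qquad D(t):=\sum_ke_ku_t(z_k).$$

For $|t|\le1/(2A)$ only the indices $k\ge1$ contribute, and $u_t(z_k)=-qtz_k^{q-1}+O(t^2k^{q-2})$. Since $|e_k|\le2Ak^\gamma$ and $\gamma+q<1$, for these $t$ we get

$$V(t)=q^2I_nt^2+O(|t|^3),\qquad D(t)=-qW_nt+O(t^2), \tag{10}$$

where $A^{-s}\le I_n\le A^s\zeta(s)$. With $\psi(t):=\min\{t^2,|t|^{2q+1}\}$ we claim that for all $|t|\le n$

$$V(t)\ge c\,\psi(t),\qquad|D(t)|\le C|t|,\qquad\sum_k|u_t(z_k)|\le Cn^q|t|. \tag{11}$$

For $|t|\le4A$ the first bound follows from $|u_t(z_1)|\ge c|t|$, as $1/A\le z_1\le A$. For larger $|t|$ we sum over $1\le k\le|t|/(2A)$. If $t>0$, then $|u_t(z_k)|=z_k^q\ge(k/A)^q$. If $t<0$, then $u_t(z_{-k})\ge|t/2|^q$.

For the second bound let $G$ be the step function with $G(0)=0$ and jumps $e_k$ at $z_k$. It is bounded and satisfies $|G(z)|\le C|z|^\gamma$. Integration by parts and scaling give

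$$|D(t)|\le C\int_{\mathbb R}|z|^\gamma|u_t'(z)|\,dz\le C|t|^{q+\gamma},$$

where the integral converges because $\gamma+q-2<-1$. Comparing with (10) at $t=1/(2A)$ shows that $|W_n|\le C$. The second bound now follows from (10) for small $|t|$, and from $q+\gamma<1$ otherwise.

For the third bound, at most $4A|t|$ points satisfy $|z_k|\le2|t|$, and each contributes at most $|t|^q\le n^q$. Of the other points, those with $k<0$ contribute nothing, and those with $k>0$ at most $C|t|k^{q-1}$. This proves (11).

3\. *Rates.* Write $\theta=\theta_n+t/n$ and $p=q+\nu$. Then $f_{\theta,p}-f_{\theta_n,q}=\Delta_t+\nu v_{\theta,p}$, where

$$\Delta_t:=f_\theta-f_{\theta_n},\qquad v_{\theta,p}(x):=\int_0^1(x-\theta)_+^{q+\omega\nu}\ln|x-\theta|\,d\omega .$$

The map $(\theta,p)\mapsto v_{\theta,p}$ is continuous in total variation on $[0,1]\times Q$, because the derivatives in $x$ are translates of an $L^1$-continuous family. In particular, step 1 and (A1) give $\|v_{\tilde\theta,\tilde q}\|^2\ge cn$ with probability tending to one. Expanding the square,

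$$n^{2q}\big(S_n(\theta,p)-S_n(\theta_n,q)\big)=V(t)-2\lambda_nD(t)+n^{2q}\Omega(t,\nu), \tag{12}$$

where $\Omega(t,\nu):=2\nu\langle\Delta_t-\sigma_n\epsilon,v_{\theta,p}\rangle+\nu^2\|v_{\theta,p}\|^2$.

By (9) and (11), the inner product is at most $C(|t|+\sigma_n\sqrt n)$ in absolute value. At $(\tilde\theta,\tilde q)$ we therefore have $\Omega\ge cn\nu^2-C(t^2/n+\sigma_n^2)$, and so

$$c\,\psi(t)+cn^{2q+1}\nu^2\le C\lambda_n|t|+Cn^{2q-1}t^2+O_P(\lambda_n^2).$$

By step 1, $n^{2q-1}t^2=\psi(t)(\max\{1,|t|\}/n)^{1-2q}=o_P(1)\psi(t)$, so this term can be absorbed on the left. Since $\psi(t)\ge|t|$ for $|t|\ge1$, we obtain $|t|<1$ with probability tending to one. Then $t=O_P(\lambda_n)$ and $\nu=O_P(\sigma_n/\sqrt n)$, which is (i).

4\. *Linearization.* Let $(\hat t,\hat\nu)$ correspond to $(\hat\theta_n,\hat q_n)$, and let $t^*:=-\lambda_nW_n/(qI_n)$. Both $\hat t$ and $t^*$ are $O_P(\lambda_n)$. At either value, $\hat\nu\langle\Delta_t,v\rangle=O_P(\sigma_n^2n^{q-1/2})$. The two functions $v$ differ by $o_P(1)$ in total variation. Together with (9) this gives $\Omega(\hat t,\hat\nu)-\Omega(t^*,\hat\nu)=o_P(\sigma_n^2)$. The value of (12) at $(\hat t,\hat\nu)$ is at most its value at $(t^*,\hat\nu)$. By (10) it follows that $q^2I_n(\hat t-t^*)^2\le o_P(\lambda_n^2)$, which is (ii). □

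*Proof of Lemma 2* Let $r=c\rho_n$, and let $\theta$ and $\theta-2r$ lie in $I$. No design point lies between them. Concavity of $x\mapsto x^q$ gives $|f_{\theta-2r}(X_i)-f_\theta(X_i)|\le2rq(X_i-\theta)_+^{q-1}$ for all $i$. So the right side of (4) is at least $\varphi_c(J(\theta))$. Now integrate (4) over these $\theta$. The left side is at most $\int_IP_\theta(|T-\theta|\ge r)\,d\theta$. The omitted part of $I$ has length at most $2r$, and $\varphi_c\le1$. □

*Proof of Lemma 3* We construct a set $G$ of measure $n|\{Z<y\}|$ on which the mean of $\Pi_x$ is at most the mean of $Z$ over $\{Z<y\}$. Step 2 uses the effect of spreading points apart, as in Ambrus et al. (2013). Step 3 uses the averaging over $l$-th neighbors of Fejes Tóth (1956).

The function $Z$ is convex. If $\{Z<y\}$ is empty, there is nothing to prove. Otherwise it is an interval $(\alpha,\beta)\subset(0,1)$, and we put $m:=1-(\beta-\alpha)\in[0,1)$. We have $K\le y$ on $(\alpha,\beta)$ and on $(n-1+\alpha,n-1+\beta)$. By convexity $K\le y$ on $(\alpha,n-1+\beta)$, so all integrals below are finite.

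1\. *Separating the points.* Order the $x_i$ within one period and extend them by $x_{i+n}=x_i+n$. Let $w$ minimize $\sum_{i=1}^n(w_i-x_i)^2$ subject to

$$w_{i+n}=w_i+n,\qquad w_{i+1}-w_i\ge m\quad(i\in\mathbb Z).$$

A *block* is a maximal run of indices $j,\dots,k$ whose consecutive gaps all equal $m$. Since $m<1$, a block has at most $n$ elements. The constraints remain valid if an initial part of a block is moved slightly to the left, or the whole block slightly to the right, together with the periodic copies. Minimality therefore gives

$$\sum_{i=j}^lw_i\le\sum_{i=j}^lx_i\quad(j\le l\le k),\quad\text{with equality for }l=k .$$

Both sequences are nondecreasing. Hence $(w_j,\dots,w_k)$ majorizes $(x_j,\dots,x_k)$, and in particular these $x_i$ lie in $[w_j,w_k]$.

2\. *The set $G$.* Let $G_i:=(w_{i-1}+1-\beta,\ w_i-\alpha)\subset(w_{i-1},w_i)$. This interval has length $w_i-w_{i-1}-m$. So $G:=G_1\cup\dots\cup G_n$ lies in one period and has measure $n(\beta-\alpha)$.

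If $i-1$ and $i$ belong to the same block, then $G_i$ is empty. For $t\in G$, no point of $t+n\mathbb Z$ therefore lies in the span $[w_j,w_k]$ of a block, and $K(\cdot-t)$ is convex on that span. Karamata's inequality, applied block by block, gives $\Pi_x\le\Pi_w$ on $G$.

3\. *Averaging.* Put $g_{i,l}:=w_i-w_{i-l}$. As $t$ runs through $G_i,G_{i-1},\dots,G_{i-n+1}$, the difference $w_i-t$ runs through $(\alpha,n-1+\beta)$ with the intervals $[g_{i,l}+\beta-1,\ g_{i,l}+\alpha]$, $1\le l<n$, removed. By periodicity,

$$\int_G\Pi_w=n\int_\alpha^{n-1+\beta}K-\sum_{l=1}^{n-1}\int_{\beta-1}^\alpha\sum_{i=1}^nK(g_{i,l}+u)\,du .$$

Since $\sum_{i=1}^ng_{i,l}=nl$, Jensen's inequality bounds the inner sum from below by $nK(l+u)$. Hence

$$\int_G\Pi_w\le n\sum_{l=0}^{n-1}\int_{l+\alpha}^{l+\beta}K=n\int_\alpha^\beta Z .$$

The first assertion follows from

$$\int_0^n(y-\Pi_x)_+\ge\int_G(y-\Pi_w)\ge n\int_\alpha^\beta(y-Z).$$

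4\. *The additional term.* In the second assertion we have $\beta=1$ and $m=\alpha\in[1/4,1/2]$. The function $K_s(v)-v^{-s}$ is convex. For $l=1$ and $0<u<\alpha$, the slack in Jensen's inequality is therefore at least

$$\sum_{i=1}^n\Big((g_{i,1}+u)^{-s}-(1+u)^{-s}+s(1+u)^{-s-1}(g_{i,1}-1)\Big)\ge c(s,\delta)\,B_\delta(w),$$

with $c(s,\delta)>0$. If $w_i\ne x_i$, then the block of $i$ has at least two elements. So $w_i$ borders a gap of length $m<1-\delta$. Thus at most $2B_\delta(w)$ points per period have been moved, and $B_\delta(x)\le5B_\delta(w)$. Integration over $u$ gives the assertion with $c_0=c(s,\delta)/20$. □

*Proof of Lemma 4* All parameter values below lie in $[a-\eta/2,b+\eta/2]$. By (8), $\dot f_\theta$ has the constant squared norm $I'$ in $L^2(d')$. It converges almost everywhere when $\theta$ converges, so $\theta\mapsto\dot f_\theta$ is continuous in $L^2(d')$. From $f_{\theta_n+t}-f_{\theta_n}=\int_0^t\dot f_{\theta_n+u}\,du$ we get

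$$E\sup_{|t|\le r}|\langle\epsilon,f_{\theta_n+t}-f_{\theta_n}\rangle|\le2r\sqrt{nI'}.$$

For $x>b+\eta/2$ we have $|f_{\theta_n+t}(x)-f_{\theta_n}(x)|\ge q|t|$. So on events of probability tending to one, $\|f_{\theta_n+t}-f_{\theta_n}\|^2\ge cnt^2$ for all $t$. Let $r_n:=\sigma_n/\sqrt n$. On these events, $S_n(\tilde\theta_n,q)\le S_n(\theta_n,q)$ and Markov's inequality bound the probability of $2^jr_n<|\tilde\theta_n-\theta_n|\le2^{j+1}r_n$ by $C2^{-j}$. Hence $\tilde\theta_n-\theta_n=O_P(r_n)$.

The remainder $\Delta_t:=\int_0^t(\dot f_{\theta_n+u}-\dot f_{\theta_*})\,du$, with $\theta_*=\lim\theta_n$, satisfies

$$E\sup_{|t|\le Mr_n}\big(\|\Delta_t\|+|\langle\epsilon,\Delta_t\rangle|\big)=o(\sigma_n)$$

for each $M$, by the $L^2$-continuity. Uniformly in $|u|\le M$ we conclude that

$$\sigma_n^{-2}\big(S_n(\theta_n+ur_n,q)-S_n(\theta_n,q)\big)=I'u^2-2u\,n^{-1/2}\langle\epsilon,\dot f_{\theta_*}\rangle+o_P(1).$$

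So $(\tilde\theta_n-\theta_n)/r_n=n^{-1/2}\langle\epsilon,\dot f_{\theta_*}\rangle/I'+o_P(1)$, and the central limit theorem applies. □

*Proof of Lemma 5* Let $q<1/2$. Choose $\theta_0\in(a,b)$ at which the limiting design density equals $d/\ell$ with $d\le1$. For fixed $M$ put $\theta_j:=\theta_0+j\delta_n/2$, $1\le j\le M$. Given the design, the likelihood ratios of the $\theta_j$ against $\theta_0$ are $L_j=\exp(\xi_j-\Sigma_{jj}/2)$. Under $\theta_0$ the vector $\xi$ has the law $N(0,\Sigma)$, where

$$\Sigma_{jk}=\sigma^{-2}\langle f_{\theta_j}-f_{\theta_0},f_{\theta_k}-f_{\theta_0}\rangle .$$

An open interval of length $\delta_n$ contains at most two of the $\theta_j$, and these are adjacent. The conditional coverage probability, averaged over $j$, is therefore at most

$$\Psi(\Sigma):=\frac1M\,E\max_{j<M}(L_j+L_{j+1})\le1 .$$

The function $\Psi$ is continuous. By the conditional Jensen inequality, $\Psi(d\,\Sigma)\le\Psi(\Sigma)$.

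With $u_t$ as in the proof of Lemma 1, let $\Sigma^q_{jk}:=\int_{\mathbb R}u_{j/2}u_{k/2}$. Then $\Sigma\to d\,\Sigma^q$ in probability. For an i.i.d. design, the means converge by scaling and dominated convergence, and the variances are $O(\delta_n^{2q})$. For a grid, the error of the Riemann sum is of the order of the total variation of the summand, which is $O(\delta_n^{2q})$. Furthermore $\Sigma^q_{jk}\to\Sigma^0_{jk}:=\min\{j,k\}/2$ as $q\to0$. It thus suffices to find $M$ with $\Psi(\Sigma^0)<p_0$.

Let $\Sigma=\Sigma^0$, and let $P_j$ be the measure with density $L_j$. Under $P_j$, the variables $\ln(L_{j+i}/L_j)$ form a part of a two-sided random walk with $N(-1/4,1/2)$ steps. Put $L^*:=\max_{j\text{ even}}L_j+\max_{j\text{ odd}}L_j$. As $M\to\infty$,

$$\frac1M\,EL^*=\frac1M\sum_{j=1}^MP_j\big(L_j>L_k\text{ for all }k\ne j\text{ of the same parity}\big)\to p_0 .$$

For $j\le M-3$ let $F_j$ be the event that $3/4<L_{j+3}/L_j<1$ and that $L_k<L_j/4$ for all $k\notin\{j,j+3\}$. These events are disjoint. We have $P_j(F_j)\ge p_1$, where $p_1$ is the corresponding probability for the infinite walk. It is positive because the steps are normal with negative mean.

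We always have $L^*\ge\max_k(L_k+L_{k+1})$. On $F_j$ the left side is at least $7L_j/4$ and the right side is at most $5L_j/4$. Consequently

$$\Psi(\Sigma^0)\le\frac1M\,EL^*-\frac{M-3}{2M}\,p_1\to p_0-\frac{p_1}2 ,$$

and the lemma holds with $\kappa=p_1/6$. □
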